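# Precomputing the Likelihood of a Scalar-Output Linear Dynamical System with Missing Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ASOS method of Martens summarizes a complete time series once, so that later learning iterations need not read it. We determine how far precomputation can go when an arbitrary subset of the $T$ observations is missing. Consider Gaussian linear dynamical systems with a fixed number $n\ge2$ of states, one noisy output and spectral radius at most one. For any $1\le\ell\le T$, a precomputation of cost $T\ell^{n-2}$ lets us evaluate the log-likelihood of any such system, and its gradient, at cost $T/\ell$. These costs omit factors polynomial in $\log T$ and the number of bits of precision. For $n\ge3$ both exponents lie on the optimal trade-off curve, assuming the Strong Exponential Time Hypothesis. Thus near-linear precomputation gives polylogarithmic evaluation for two states, while for three states it conditionally gives no polynomial worst-case improvement on the Kalman filter.

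## Contents

1. Setting and Earlier Work
2. Proof of Claim 1
3. Solving the Filter on Long Stretches
4. Proof of Claim 2
5. Proof of Claim 3
6. Pseudo-code

## 1 Setting and Earlier Work

A scalar-output linear dynamical system (LDS) is

$$x_{t+1}=Ax_t+w_t,\qquad y_t=Cx_t+v_t,$$

where $x_t\in\mathbb R^n$, $y_t\in\mathbb R$, and $x_1\sim N(\pi_1,V_1)$, $w_t\sim N(0,Q)$, $v_t\sim N(0,R)$ are independent. A *data set* is a set $O\subseteq\{1,\dots,T\}$ with values $(y_t)_{t\in O}$. A prime denotes transposition.

Data and parameters are rationals of at most $B$ bits, where $B\ge\log_2T$. To *evaluate* a model is to compute the log-density of the observed values to within $2^{-B}$. Precomputation sees the data set but not the model. Time is counted in bit operations with random access. Model orders are fixed, and implied constants may depend on them.

We work through ARMA$(p,q)$ models. These filter white noise of variance $\sigma^2$ by

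$$W(z)=\frac{b(z)}{a(z)},\qquad a(z)=\prod_\alpha(1-\alpha z),\qquad b(z)=\prod_\beta(1-\beta z),$$

where $a$ and $b$ are real, of degrees at most $p$ and $q$. We call the $\alpha$ and $\beta$ the *roots*. We use the observer realization, of dimension $\max(p,q,1)$:

$$x_{t+1}=Ax_t+K\sigma e_t,\qquad y_t=Cx_t+\sigma e_t,\qquad C(I-zA)^{-1}x=\frac{\sum_ix_iz^{i-1}}{a(z)}.\tag{1}$$

Here the $e_t$ are independent standard normals, $A$ is a companion matrix, and $K$ lists the coefficients of $(b-a)/z$.

The cost turns out to depend on the number $r$ of non-real conjugate pairs of roots.

- **Claim 1** gives a speed-up by a factor $\ell$ at precomputation cost $T\ell^{r-1}B^{O(1)}$, for sums of ARMA components with roots in the closed unit disc and $r\ge1$. The case $r=1$ includes a stochastic cycle of unknown frequency and damping, plus a random-walk trend, AR(1) noise and white noise.
- **Claim 2** gives the matching conditional lower bound for every ARMA$(p,q)$ class with $r=\lfloor p/2\rfloor+\lfloor q/2\rfloor\ge2$. It already applies to AR(4), which has a fixed-size sufficient statistic when nothing is missing.
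- **Claim 3** transfers both bounds to the scalar-output LDS, for which $r=n-1$.

The lower bounds assume the Strong Exponential Time Hypothesis (SETH) [7]: for every $\delta>0$ there is a $k$ such that $k$-SAT on $N$ variables cannot be decided in time $O(2^{(1-\delta)N})$. They concern worst-case patterns and use polylogarithmically many bits, so they do not exclude faster methods for random patterns or fixed precision. In the upper bounds the exponent of $B$ grows with the order, and we make no claim about practical speed.

ASOS [9] replaces complete data by finitely many lagged second-order statistics. It was scaled to text in [2], and related truncations for ARMA and VARMA models appear in [10, 12]. These methods rely on time-invariant filter coefficients, whereas an arbitrary missing pattern keeps the Kalman gain from settling. The standard exact methods then take linear time per model [8, 5]. Fast periodograms [14] handle irregular sampling for a deterministic sinusoid in independent noise. We know of no earlier sublinear evaluation bound for the present problem, and no earlier lower bound.

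Our algorithm combines the associative form of Kalman filtering [15], the interpolation scheme of butterfly algorithms [3], and a covering of the disc like that of Moroz [11]. The additional ingredient is an analyticity bound that is uniform over missing patterns. The lower bound splits the variables of a formula as in [16] and encodes assignments by roots of unity in the spirit of [13]. Conditional lower bounds for other sequence problems appear in [1, 6].

## 2 Proof of Claim 1

**Claim 1.** *Fix a number of components, their orders, and an integer $r\ge1$. Consider models in which $y_t$ is a sum of independently driven components (1), each with $\sigma>0$, with a Gaussian initial state. Suppose that all roots lie in the closed unit disc and that at most $r$ conjugate pairs are non-real. For every data set and every $1\le\ell\le T$, a deterministic precomputation of time $T\ell^{r-1}B^{O(1)}$ allows any such model to be evaluated in time $(T/\ell)B^{O(1)}$.*

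A stationary initial state is allowed when it exists, since its covariance has $O(B)$ bits. By padding with missing values and rounding $\ell$, we take $T$ and $\ell$ to be powers of two.

**Summaries.** Stack the states of the components. Consider a block of $L$ consecutive times, with entering state $x$, leaving state $x^+$, standard normal noise vector $e$ and observed values $y$. Then

$$y=\mathcal Ox+Ue,\qquad x^+=A^Lx+\mathcal Re,$$

where the matrices are polynomial in the parameters. Put $G=UU'$. The *summary* of the block is

$$\begin{aligned}
F&=A^L-\mathcal RU'G^{-1}\mathcal O,&\mu&=\mathcal RU'G^{-1}y,&P&=\mathcal R\mathcal R'-\mathcal RU'G^{-1}U\mathcal R',\\
J&=\mathcal O'G^{-1}\mathcal O,&\eta&=\mathcal O'G^{-1}y,&c&=\log\det G+y'G^{-1}y.
\end{aligned}$$

Given $x$ and $y$, the state $x^+$ has law $N(Fx+\mu,P)$. Up to a power of $2\pi$, the density of $y$ given $x$ is $\exp(-\frac12(c-2\eta'x+x'Jx))$.

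Integrating out the state between two adjacent blocks merges their summaries. With $X=(I+P_1J_2)^{-1}$ and $g=\eta_2-J_2\mu_1$,

$$\begin{aligned}
F&=F_2XF_1,\qquad \mu=F_2X(\mu_1+P_1\eta_2)+\mu_2,\qquad P=F_2XP_1F_2'+P_2,\\
J&=F_1'J_2XF_1+J_1,\qquad \eta=F_1'X'g+\eta_1,\\
c&=c_1+c_2-\log\det X-2\eta_2'\mu_1+\mu_1'J_2\mu_1-g'XP_1g.
\end{aligned}\tag{2}$$

**Cells.** Our coordinates are the scales $\sigma$, the real roots, and the real and imaginary parts of one root from each non-real pair. There are finitely many ways to allocate these pairs to the polynomials, and we treat each separately. Put

$$d_L(\lambda)=\max(1/L,\ 1-|\lambda|),$$

and fix a sufficiently small constant $\epsilon_0$.

Cover the disc $|\lambda|\le1+1/L$ by quadtree squares, splitting each until its side is at most $\epsilon_0$ times the value of $d_L$ at its centre. Since $d_L$ is 1-Lipschitz, the number of squares is $O(\iint d_L^{-2})=O(L)$. They lie in $|\lambda|\le1+2/L$. The same rule covers the real diameter by $O(\log 2L)$ intervals. Cover $[2^{-B},2^B]$ by $O(B)$ intervals of relative length at most $\epsilon_0$.

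An *$L$-cell* is a product of these sets, one for each pair, real root and scale. There are $L^rB^{O(1)}$ such cells.

**Lemma 1.** *For every block of length $L\le T$, every missing pattern and every $L$-cell, the summary is holomorphic and bounded by $2^{O(B)}$ on the concentric complex polydisc whose radii are ten times the sides of the cell.*

*Proof.* Let $\mathsf S$ be the $L\times L$ shift. If $|\lambda|\le1+2/L$, then

$$\|(I-\lambda\mathsf S)^{-1}\|\le\sum_{k<L}|\lambda|^k=O(1/d_L(\lambda)).\tag{3}$$

We use plain symbols at the centre of the cell and tildes at a point of the polydisc. Every root moves by $O(\epsilon_0d_L(\lambda))$, so

$$(I-\lambda\mathsf S)^{-1}(I-\tilde\lambda\mathsf S)=I+O(\epsilon_0).$$

All these matrices commute. Hence, for component $j$,

$$\tilde\sigma_j\tilde W_j(\mathsf S)=\sigma_jW_j(\mathsf S)(I+E_j),\qquad\|E_j\|\le1/10.$$

The matrix $U$ consists of the observed rows of $[\sigma_1W_1(\mathsf S)\ \ \sigma_2W_2(\mathsf S)\ \cdots]$. Deleting rows preserves a factor on the right. Thus $\tilde U=U(I+E)$ with $\|E\|\le1/10$, whatever the pattern. As $G^{-1/2}U$ has orthonormal rows,

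$$\tilde G=G^{1/2}(I+Z)G^{1/2},\qquad\|Z\|\le1/4.$$

It follows that $\tilde G^{-1}$ and $\log\det\tilde G=\log\det G+\operatorname{tr}\log(I+Z)$ are holomorphic.

By (3), $G\succeq\sigma_1^2\|W_1(\mathsf S)^{-1}\|^{-2}I\succeq2^{-O(B)}I$. The matrix $\tilde A$ has fixed dimension, bounded norm and spectral radius at most $1+O(1/L)$, so $\|\tilde A^k\|\le(2L)^{O(1)}$ for $k\le L$. Every factor in the summary is therefore bounded by $2^{O(B)}$. □

*Proof of Claim 1.* For $L=1,2,4,\dots,\ell$, each dyadic block of length $L$ and each $L$-cell, we store a tensor Chebyshev interpolant of the summary. Its degree in each coordinate is $d=C_0B^2$, for a large constant $C_0$.

For $L=1$ we compute the values at the nodes directly. Each node of a $2L$-cell lies in some $L$-cell. We obtain its value by evaluating the interpolants of the two half-blocks and applying (2). Level $L$ costs $(T/L)L^rB^{O(1)}$, and these costs sum to the stated bound.

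To evaluate a model, we compute its roots, locate its $\ell$-cell, and evaluate the $T/\ell$ interpolants. We merge the results along a balanced tree. Finally we merge on the left with a summary whose $\mu_1,P_1$ are the initial mean and covariance, and whose other entries are zero. The answer is $-\frac12(c+|O|\log2\pi)$.

It remains to bound the error. By Lemma 1, exact nodal values give interpolation error $2^{O(B)-d}$. Interpolation amplifies nodal errors by at most $d^{O(1)}$. For $P,J\succeq0$ we have

$$\|(I+PJ)^{-1}\|=\|I-PJ^{1/2}(I+J^{1/2}PJ^{1/2})^{-1}J^{1/2}\|\le1+\|P\|\|J\|.\tag{4}$$

So (2) is $2^{O(B)}$-Lipschitz within distance $2^{-O(B)}$ of any pair of exact summaries. With $B^{O(1)}$-bit arithmetic, the errors at successive levels satisfy

$$\mathrm{err}_{j+1}\le2^{O(B)}(\mathrm{err}_j+2^{-d}).$$

There are $O(B)$ levels. For large $C_0$, induction keeps all errors inside these neighbourhoods and makes the final error at most $2^{-B}$. □

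**Remark.** The proof needs only that the parameters can be approximated to $B^{O(1)}$ bits, and it allows roots of modulus up to $1+1/T$. It also allows an indefinite symmetric initial "covariance" $P_1$ of norm $2^{O(B)}$, provided that $\Sigma=G+\mathcal OP_1\mathcal O'\succeq2^{-O(B)}I$ for the whole series. Indeed, the last merge is then the Woodbury formula together with the determinant lemma, and $(I+P_1J)^{-1}=I-P_1\mathcal O'\Sigma^{-1}\mathcal O$ replaces (4).

## 3 Solving the Filter on Long Stretches

The lower bound will use the missing pattern as a program. This section finds the operations available to it.

Put $u=\lfloor p/2\rfloor$, $v=\lfloor q/2\rfloor$ and $r=u+v$. Take the stationary model (1) with $\sigma=1$, where $a$ has roots $\rho e^{\pm i\omega_j}$ for $j\le u$ and $b$ has roots $\rho e^{\pm i\omega_j}$ for $u<j\le r$. We assume that $\rho\le1-1/T$ and that $(\rho,\omega)$ is close to $(1,\omega^\circ)$, where $\omega^\circ$ is a fixed vector with distinct entries in $(0,\pi)$. Let $\Sigma$ be the covariance of the observed values.

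A *stretch* is a sequence of at least $L_0$ consecutive times that are all missing or all observed. Its *active roots* are the $\alpha$ in the first case and the $\beta$ in the second. A *word* is a sequence of stretches, in which neighbours may be joined in three ways:

- directly, if they have the same type;
- directly, if they have opposite types, which we call a *switch*;
- through a single time of the other type, if they have the same type, which we call a *defect*.

The *home type* is "missing" if $u\ge1$ and "observed" otherwise. Words begin and end with the home type.

Define

$$\kappa_\alpha=\lim_{z\to1/\alpha}(1-\alpha z)W(z),\qquad V_\alpha=W(\alpha),\qquad\gamma_a=\frac1{2\pi}\int_0^{2\pi}|W(e^{it})|^2dt.$$

Define $\kappa_\beta,V_\beta,\gamma_b$ by the same formulas with $1/W$ in place of $W$. We write $\gamma$ for the constant belonging to the active roots.

Each part of a word acts on a vector of *amplitudes* $(\xi_\lambda)$, indexed by the active roots:

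$$\begin{aligned}
\text{stretch of length }g:&\quad \xi_\lambda\mapsto\lambda^g\xi_\lambda,\\
\text{defect}:&\quad \xi_\lambda\mapsto\lambda\Big(\xi_\lambda-\frac{\kappa_\lambda V_\lambda}{\gamma}\sum_\nu\xi_\nu\Big),\\
\text{switch to the roots }\nu:&\quad \xi_\nu=\kappa_\nu\,\nu\sum_\lambda\frac{\xi_\lambda}{V_\lambda(\nu-\lambda)}.
\end{aligned}\tag{5}$$

Let $\mathcal W$ be the composition of these maps along the word.

Place one observed time before each word, its *source*, and one after it, its *detector*. Our patterns are concatenations of these units. Home stretches of length $L_1\ge L_0$, called *separators*, stand between the units and at both ends.

**Lemma 2.** *Let $s$ and $t$ be the source and detector of a word with at most $S$ stretches. Put $\xi^0_\lambda=\lambda\kappa_\lambda V_\lambda/\gamma$. Then*

$$(\Sigma^{-1})_{st}=\varkappa\sum_\lambda(\mathcal W\xi^0)_\lambda+O\big(\rho^{t-s}\,T^{O(S)}\rho^{L_0}\big),$$

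*where $\varkappa=-1/\gamma_a$ if $u\ge1$ and $\varkappa=\gamma_b$ otherwise. If $s$ and $t$ belong to different words, the entry is $O(T^{O(1)}\rho^{L_1})$.*

*Proof.* Let $H=A-KC$, whose nonzero eigenvalues are the $\beta$. Let $\Pi$ be the stationary state covariance, and put $\mathcal G_h=\sum_{k<h}H'^kC'CH^k$ and $\mathcal G=\mathcal G_\infty$. Write $(\mu,P)$ for the predicted mean and covariance in the Kalman filter, so that $0\preceq P\preceq\Pi$.

A sequence of $g$ missing times acts by

$$\mu\mapsto A^g\mu,\qquad P\mapsto\Pi+A^g(P-\Pi)A'^g.$$

During observed zeros, (1) reads $x_{t+1}=Hx_t$ and $e_t=-Cx_t$. So $h$ observed zeros act by

$$\mu\mapsto H^h(I+P\mathcal G_h)^{-1}\mu,\qquad P\mapsto H^h(I+P\mathcal G_h)^{-1}PH'^h.$$

After a stretch, $P$ is therefore within $T^{O(1)}\rho^{L_0}$ of $\Pi$ or of $0$, according to its type. The same bound holds for $\mathcal G-\mathcal G_h$ when $h\ge L_0$. We have $\|A^g\|,\|H^g\|=O(\rho^g)$, and by (4) every other factor has norm $T^{O(1)}$. Replacing these matrices by their limits throughout a word changes its action on the mean by $O(\rho^{t-s}T^{O(S)}\rho^{L_0})$. We make this replacement, and attribute each factor $(I+P\mathcal G)^{-1}$ to the preceding defect or switch.

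Define the amplitudes of a mean $\mu$ by

$$CA^k\mu=\sum_\alpha\xi_\alpha\alpha^k,\qquad CH^k\mu=\sum_\beta W(\beta)\xi_\beta\beta^k\qquad(k\text{ large}).$$

A stretch removes the nilpotent part of $\mu$. After it, the expansion in its active roots holds for all $k\ge0$ and determines $\mu$. The first line of (5) is immediate. We check the four remaining cases.

*An observed defect.* The update is $\mu\mapsto A\mu-(A\Pi C'+K)C\mu/\gamma_a$, and $C\mu=\sum\xi_\alpha$. The number $CA^{k-1}(A\Pi C'+K)$ is the lag-$k$ autocovariance

$$\frac1{2\pi i}\oint z^{k-1}W(z)W(1/z)\,dz.\tag{6}$$

For large $k$, residues give $\sum_\alpha\kappa_\alpha V_\alpha\alpha^k$. This proves the formula.

*A missing defect.* The covariance becomes $KK'$. Since $\gamma_b=1+K'\mathcal GK$, the update is

$$(I+KK'\mathcal G)^{-1}A=H+K(C-K'\mathcal GH)/\gamma_b.$$

Write $1/W=\sum_k\psi_kz^k$, so that $\psi_0=1$ and $\psi_k=-CH^{k-1}K$ for $k\ge1$. The amplitudes of $K$ are then $-\beta\kappa_\beta V_\beta$. Also

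$$(C-K'\mathcal GH)\mu=\sum_{k\ge0}\psi_kCH^k\mu=\sum_\beta\xi_\beta,\tag{7}$$

which gives the formula.

*A switch from observed to missing.* The mean is unchanged. Take residues at $z=1/\alpha$ in the identity

$$C(I-zA)^{-1}=W(z)\,C(I-zH)^{-1}.\tag{8}$$

*A switch from missing to observed.* The mean is multiplied by $(I+\Pi\mathcal G)^{-1}$. Let $\mathsf W$ be the lower triangular Toeplitz operator of $W$ on $\ell^2(\mathbb N)$. Let $\mathcal O_A$ and $\mathcal O_H$ have rows $CA^k$ and $CH^k$. By (8), $\mathcal O_A=\mathsf W\mathcal O_H$. The stationary covariance on the half-line has two expressions,

$$\mathsf W'\mathsf W=\mathsf W(I+\mathcal O_H\Pi\mathcal O_H')\mathsf W'.$$

Inverting, and using $\mathcal G=\mathcal O_H'\mathcal O_H$, gives

$$\mathcal O_H(I+\Pi\mathcal G)^{-1}=\mathsf W'\,\mathsf W^{-1}(\mathsf W')^{-1}\mathcal O_A.$$

The operator $\mathsf W'$ multiplies a geometric sequence $(\lambda^k)$ by $W(\lambda)$, and it preserves finite support. The operator $\mathsf W^{-1}$ sends $(\alpha^k)$ to a sequence equal to $\sum_\beta\kappa_\beta\beta^{k+1}/(\beta-\alpha)$ for large $k$. Applying the three factors in turn proves the last case of (5).

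Finally, let $e_j^{(s)}$ be the innovation at time $j$ when the data are a unit impulse at $s$, and let $s_j^2\ge1$ be the innovation variance. Then

$$(\Sigma^{-1})_{st}=\sum_{j\in O,\ j\ge\max(s,t)}e_j^{(s)}e_j^{(t)}/s_j^2.$$

Over any segment, the filter propagates its mean by $F(I+PJ)^{-1}$. This has norm $T^{O(1)}$, by (4) and by Lemma 1 applied with $\sigma=1$, zero data and $B=\lceil\log_2T\rceil$. Crossing a separator multiplies the mean by $O(T^{O(1)}\rho^{L_1})$. This proves the bound for different words.

For a single word it lets us ignore times beyond the next separator. If the home type is missing, the source creates amplitudes $\xi^0$, and the term $j=t$ is $-\sum\xi_\alpha/\gamma_a$. If the home type is observed, the source creates the mean $K$, with amplitudes $-\gamma_b\xi^0$. The terms $j\ge t$ then sum to $-\sum\xi_\beta$ by (7). All of these hold up to the stated error. □

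**The limiting operations.** Since $\xi_{\bar\lambda}=\bar\xi_\lambda$, we keep only the active roots $\lambda_j$ in the upper half-plane. Put

$$w_j=\frac{|\kappa_{\lambda_j}|}{(\sum_i|\kappa_{\lambda_i}|^2)^{1/2}}\quad\text{at }(\rho,\omega)=(1,\omega^\circ),\qquad x_j=\xi_{\lambda_j}/w_j.$$

Thus $w$ is a unit vector with positive entries. We *normalize* (5) by dividing by $\rho$ for each time step and by $1-\rho^2$ for each switch.

The quantity $(1-\rho^2)V_\lambda$ is analytic near $(1,\omega^\circ)$, and equals $\bar\kappa_\lambda\ne0$ when $\rho=1$. Formula (6) with $k=0$, and its analogue for $1/W$, give $\gamma=\sum_\lambda\kappa_\lambda V_\lambda+O(1)$. The last term is the residue at the origin. Up to errors $O(1-\rho+\|\omega-\omega^\circ\|)$, the normalized maps are therefore as follows.

1. A stretch of length $g$ is the rotation $R_\theta=\operatorname{diag}(e^{i\theta_j})$, with $\theta_j=g\omega_j$.
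2. A defect is the real orthogonal projection $x\mapsto x-w\operatorname{Re}(w'x)$, followed by a fixed rotation.
3. For fixed nonzero $p_j,q_i$, a switch is

$$x\mapsto\left(p_j\sum_i\Big(\frac{q_ix_i}{\nu_j-\lambda_i}+\frac{\bar q_i\bar x_i}{\nu_j-\bar\lambda_i}\Big)\right)_j.\tag{9}$$

The source supplies a fixed rotation of $w/2$, and the detector reads $2\operatorname{Re}(w'x)$.

## 4 Proof of Claim 2

**Claim 2.** *Assume SETH. Fix $\epsilon>0$ and orders with $r=\lfloor p/2\rfloor+\lfloor q/2\rfloor\ge2$. The following hold for stationary invertible ARMA$(p,q)$ models on data sets with missing values.*

*(a) For $0<\tau<1$, no algorithm evaluates every given list of at most $T^{r\tau}$ models in total time $T^{1+(r-1)\tau-\epsilon}B^{O(1)}$.*

*(b) For $0<\tau\le1$, no precomputation of time $T^{1+(r-1)\tau-\epsilon}B^{O(1)}$ allows every model to be evaluated in time $T^{1-\tau}B^{O(1)}$.*

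We will put one part of a truth assignment into the frequencies, and build one word for each setting of the other part. Each violated clause will weaken the signal passing from source to detector.

**Reference frequencies.** We choose $\omega^\circ$ so that, whenever there are exactly two active pairs, $w_1\ne w_2$. For $u=2$, direct substitution gives

$$\frac{w_1}{w_2}=\frac{|b(e^{i\omega_1^\circ})|\sin\omega_2^\circ}{|b(e^{i\omega_2^\circ})|\sin\omega_1^\circ}.$$

The square of this ratio is a nonconstant rational trigonometric function. The case $v=2$ is the same. So the condition holds on a dense open set, and we may take $\omega^\circ\in\pi\mathbb Q^r$. The fixed phases chosen below to define words will also lie in $\pi\mathbb Q$. All limiting maps then have fixed algebraic entries.

**Encoding.** Let $M$ be odd and let $D$ be a large power of two. Put $\mathcal N=MD^{r+1}$ and $\rho=1-1/\mathcal N$. To each $f\in\mathbb Z_M^r$ we associate the model with

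$$\frac{\omega_j}{2\pi}=\frac{f_j}M+\frac{k_j}D+\frac1{D^{j+1}},$$

where the integer $k_j$ is chosen to make $|\omega_j-\omega_j^\circ|\le2\pi/D$.

Let $m$ divide $M$, let $c\in\mathbb Z_m$, and let $\theta_1,\dots,\theta_r\in[0,2\pi)$. By the Chinese remainder theorem there is a length $g\in[L_0,L_0+\mathcal N)$ with

$$g\equiv cM/m\pmod M,\qquad g\equiv\sum_{j=1}^r\lfloor D\theta_j/2\pi\rfloor D^j\pmod{D^{r+1}}.$$

For every $f$ and $j$, this length satisfies

$$g\omega_j\equiv\theta_j+2\pi cf_j/m+O(1/D)\pmod{2\pi}.\tag{10}$$

In particular, $c=0$ gives any desired rotation, independently of $f$.

Let $\mathbb T$ be the torus of $r\times r$ phase arrays supported on diagonal blocks of sizes $u$ and $v$. For $c,f\in\mathbb Z_m^r$, let $[c,f]\in\mathbb T$ have entries $2\pi c_lf_j/m$ on these blocks.

**Lemma 3.** *There are a fixed real rank-one orthogonal projection $E$ and a fixed nonzero real trigonometric polynomial $\Phi$ on $\mathbb T$ with the following properties.*

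*(i) Given $m\mid M$, $c\in\mathbb Z_m^r$ and $\theta\in\mathbb T$, one can construct a word of $O(\log D)$ stretches, called a test, whose normalized matrix for every $f$ is*

$$\Phi(\theta+[c,f])\,E+O\Big(\frac{\log D}D\Big).$$

*(ii) The function $\log|\Phi|$ has a nonzero Fourier coefficient at some block-diagonal integer matrix $\mathbf n$ with $\det\mathbf n\ne0$.*

We use the standard sublevel estimate for a nonzero trigonometric polynomial: the set $\{|\Phi|\le t\}$ has measure $O(t^{c_0})$ for some $c_0>0$. In particular $\log|\Phi|\in L^2(\mathbb T)$.

*Proof.* We first build projections, working with the limiting maps on $\mathbb C^u$. The construction on $\mathbb C^v$ is identical.

A defect between two suitable stretches projects orthogonally along any real direction $R_\theta w$. In finite dimensions, repeated cycles of orthogonal projections converge geometrically to the projection onto the intersection of their ranges. This is because one cycle is a strict contraction on the orthogonal complement of that intersection.

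Let $\Theta=\operatorname{diag}(e^{2\pi ij/u})$. Project along $\Theta^kw$ and $i\Theta^kw$ for $0\le k\le u-2$. The limit is the projection $P_h$ onto a complex line $\mathbb Ch$, where $\|h\|=1$. Every $h_j$ is nonzero, since the relevant minors are nonzero multiples of Vandermonde determinants. Adding the direction $\Theta^{u-1}w$ leaves a real line, which we take to be $\mathbb Rh$ by choosing the phase of $h$. For the home type, let $E$ be the projection onto this real line.

On $\mathbb Ch$, the map $P_hR_\theta$ is multiplication by

$$Z(\theta)=\sum_jz_je^{i\theta_j},\qquad z_j=|h_j|^2>0.$$

The gradients of $\arg Z$, at points where $Z\ne0$, span $\mathbb R^u$. Otherwise some $t\ne0$ is orthogonal to all of them. Multiplying by $|Z|^2$ gives the identity

$$\sum_jt_jz_j^2+\sum_{j<l}(t_j+t_l)z_jz_l\cos(\theta_j-\theta_l)=0.$$

Hence $\sum t_jz_j^2=0$ and $t_j+t_l=0$ for all $j\ne l$. This forces $t=0$ unless $u=2$ and $z_1=z_2$. But for $u=2$ we have $(z_1,z_2)=(w_2^2,w_1^2)$, and we excluded equality.

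Next suppose $u,v\ge1$. Write $\tilde h$ and $\tilde Z$ for the corresponding objects on $\mathbb C^v$. A rotation, a switch, a rotation and $P_{\tilde h}$ together map $\mathbb Ch$ to $\mathbb C\tilde h$. In coordinates this map is $z\mapsto Y_+z+Y_-\bar z$, with real determinant $|Y_+|^2-|Y_-|^2$. By (9), the mean of this determinant over both rotations is

$$\sum_{i,j}|\tilde h_jp_jq_ih_i|^2\Big(\frac1{|\nu_j-\lambda_i|^2}-\frac1{|\nu_j-\bar\lambda_i|^2}\Big).$$

This is positive because $\nu_j$ and $\lambda_i$ lie in the upper half-plane. Fix rotations for which the map, now called $Y_1$, is invertible. Fix an invertible return map $Y_2$ in the same way.

A test applies the following operations in order:

1. the projection $E$;
2. $u$ variable rotations, each followed by $P_h$;
3. the map $Y_1$;
4. $v$ variable rotations, each followed by $P_{\tilde h}$;
5. the map $Y_2$, and then $E$.

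Its limiting matrix is $\Phi(\theta)E$, where

$$\Phi(\theta)=\operatorname{Re}Y_2\Big(\prod_{l>u}\tilde Z(\theta_l)\cdot Y_1\Big(\prod_{l\le u}Z(\theta_l)\Big)\Big)$$

and $\theta_l$ is row $l$ of $\theta$. If $u$ or $v$ is zero, omit the empty product and both switches.

Realize variable rotation $l$ by (10) with multiplier $c_l$. Realize each projection by $O(\log D)$ cycles. Each elementary map then has error $O(1/D)$, and all but at most two limiting maps are contractions. This proves (i).

For (ii), choose the rows $\theta_l$ so that the gradients of $\arg Z$ form a basis of $\mathbb R^u$, and those of $\arg\tilde Z$ form a basis of $\mathbb R^v$. Adding a constant to a row does not change its gradient. Let $\phi$ and $\tilde\phi$ be the arguments of the two products. Up to a positive factor,

$$\Phi=\operatorname{Re}Y_2\big(e^{i\tilde\phi}Y_1(e^{i\phi})\big).$$

Since $Y_1$ and $Y_2$ are invertible, this is a nonzero sinusoid in either argument when the other is fixed. We can therefore shift one row to make $\Phi=0$, and both derivatives are nonzero there. At that point the block-diagonal matrix $(\partial\Phi/\partial\theta_{lj})$ is nonsingular. The same argument applies with only one product.

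Let $\Omega=\det(\partial/\partial\theta_{lj})$, a differential operator of order $r$, with zero entries outside the blocks. Off the zero set of $\Phi$,

$$\Omega\log|\Phi|=(-1)^{r-1}(r-1)!\,\frac{\det(\partial\Phi/\partial\theta_{lj})}{\Phi^r}+O(|\Phi|^{1-r}).$$

This is unbounded near the zero just found. So $\Omega\log|\Phi|$ is a nonzero distribution. Its Fourier coefficient at $\mathbf n$ is $i^r\det\mathbf n$ times that of $\log|\Phi|$, which proves (ii). □

We call $\Phi(\theta+[c,f])$ the *value* of a test. The next lemma says that products of values can penalize any chosen set of residues.

**Lemma 4.** *Let $m\ge2$ be coprime to $\det\mathbf n$. Let $\chi:\mathbb Z_m^r\to\{0,1\}$, and let $\Lambda\ge1$ be an integer. In time $(m\Lambda)^{O(1)}$ one can compute a number $b_\chi$ and a list of tests, each occurring an even number of times, such that for every $f$ all values have modulus at least $m^{-O(1)}$ and*

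$$\Big|\sum_{\text{tests}}\log|\text{value}|-b_\chi+\Lambda\chi(f)\Big|\le m^{O(1)}.$$

*The implied constants do not depend on $\Lambda$ or $\chi$.*

*Proof.* Write $\mathcal L=\log|\Phi|$. Let $\mathcal Z$ be a translate of the subgroup of $\mathbb T$ whose entries are multiples of $2\pi/m$, and put

$$\Gamma=\frac1{|\mathcal Z|}\sum_{\theta\in\mathcal Z}\mathcal L(\theta)e^{-i\langle\mathbf n,\theta\rangle}.$$

For a uniformly random translate, $\Gamma$ has mean $\hat{\mathcal L}(\mathbf n)\ne0$ and second moment at most $\|\mathcal L\|_2^2$. Hence $|\Gamma|\ge|\hat{\mathcal L}(\mathbf n)|/2$ with probability bounded below independently of $m$. By the sublevel estimate and a union bound, some such translate also has $|\Phi|\ge m^{-O(1)}$ throughout $\mathcal Z$. Both properties survive, up to a factor of two, under sufficiently small shifts of size $m^{-O(1)}$. A grid search therefore finds a suitable translate in time $m^{O(1)}$.

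Translation by $[c,f]$ permutes $\mathcal Z$, so

$$\frac1{|\mathcal Z|}\sum_{\theta\in\mathcal Z}\mathcal L(\theta+[c,f])e^{-i\langle\mathbf n,\theta\rangle}=\Gamma\exp(2\pi i\,c'\mathbf nf/m).$$

As $\mathbf n$ is invertible modulo $m$, the exponential runs through all characters of $\mathbb Z_m^r$ when $c$ varies. Expanding $\chi$ in characters and taking real parts gives

$$\chi(f)=\sum_{c,\theta}\mu_{c,\theta}\,\mathcal L(\theta+[c,f]),\qquad|\mu_{c,\theta}|\le C_1,$$

for a constant $C_1$. The unweighted sum $\sum_{c,\theta}\mathcal L(\theta+[c,f])$ does not depend on $f$. Let $b_\chi$ be $\Lambda C_1$ times this sum, computed to within one.

Include the test $(c,\theta)$ a positive even number of times, within $3$ of $\Lambda(C_1-\mu_{c,\theta})$. There are $m^{O(1)}$ distinct tests, and $|\mathcal L|=O(\log m)$ on $\mathcal Z$. The total rounding error is thus $m^{O(1)}$. □

*Proof of Claim 2.* Suppose that the algorithm in (a) exists, with $\epsilon<1$ without loss of generality. Take a $k$-CNF formula on $N$ variables, with $N$ large. It has $N^{O(1)}$ distinct clauses. In this proof, exponents of polynomials in $N$ may depend on $k$.

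*Splitting the variables.* Put

$$N_*=\frac N{1+(r-1)\tau},\qquad N_1=\lfloor\tau N_*\rfloor,\qquad N_0=N-rN_1.$$

Split the variables into $N_0$ *outer* variables and $r$ *inner* groups of size $N_1$.

Let $d=\lceil2\log_2N\rceil$, and let $M$ be a product of $\lceil N_1/d\rceil$ distinct primes between $2^d$ and $2^{d+1}$. Then $2^{N_1}\le M\le2^{N_1+o(N)}$, and $M$ is coprime to $2\det\mathbf n$. Encode an assignment of inner group $j$ by $f_j\in\mathbb Z_M$, storing $d$ bits in its residue modulo each prime. Take $D=2^{\lceil\zeta N\rceil}$, where $\zeta>0$ is a small constant fixed below.

Our list consists of the $2^{rN_1}$ models encoding the inner assignments. To make their coefficients rational, round $\cos\omega_j$ to $N^2$ bits in each factor $1-2\rho\cos\omega_j\,z+\rho^2z^2$. This preserves the moduli of the roots. It also preserves (10), since all lengths below are $2^{O(N)}$.

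*Building the words.* For each outer assignment $j$ and each clause, let $\chi(f)$ indicate that the combined assignment violates the clause. This depends only on $f$ modulo a product $m=N^{O(1)}$ of between one and $k$ of the primes. Define it arbitrarily on unused residues.

Apply Lemma 4 to every clause and concatenate the tests. Let $\mathcal E=N^{O(1)}$ bound the sum of the errors in that lemma. This bound does not depend on $\Lambda$, so we may take $\Lambda=4\lceil\mathcal E+N^2\rceil$. Let $b_j$ be the sum of the numbers $b_\chi$, and let $\operatorname{viol}(j,f)$ count the violated clauses. The product $\Psi_j(f)$ of all test values is positive, and

$$|\log\Psi_j(f)-b_j+\Lambda\operatorname{viol}(j,f)|\le\mathcal E.\tag{11}$$

There are $N^{O(1)}$ tests, each with value at least $N^{-O(1)}$ in modulus. By Lemma 3 and $E^2=E$, their combined normalized matrix is

$$\Psi_j(f)\big(E+O(N^{O(1)}/D)\big).$$

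Add a fixed rotation at each end, chosen so that the source vector has a nonzero projection under $E$ and the detector does not vanish on the range of $E$. This is possible because the vectors $R_\theta w$ span the whole space over $\mathbb R$. We have now defined word $j$.

Let $S=N^{O(1)}$ bound the number of stretches in a word. It does not depend on $L_0$, so we may set $L_0=\mathcal NSN^2$. Set $L_1=\mathcal NN^{C_2}$ for a sufficiently large $C_2=C_2(k)$. The pattern formed from all $2^{N_0}$ words has length

$$2^{N_*}\le T\le2^{N_*+(r+1)\zeta N+o(N)}.$$

In particular the list has at most $T^{r\tau}$ models.

*Reading the answer.* Let word $j$ have source $s_j$, detector $t_j$ and $h_j$ switches. Since $\rho^{L_0}\le e^{-SN^2}$ and $(1-\rho^2)^{h_j}\Psi_j(f)\ge T^{-O(S)}$, Lemma 2 gives

$$(\Sigma^{-1})_{s_jt_j}=\varkappa\varkappa_0\,(1+o(1))\,\rho^{t_j-s_j}(1-\rho^2)^{h_j}\Psi_j(f),$$

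uniformly in $j$ and $f$. Here $\varkappa_0$ is a fixed nonzero constant and $|\log|\varkappa||=O(N)$. These entries all have the same sign.

Let $y^{\rm out}$ be one at the detectors and zero elsewhere. Let $y^{\rm in}$ vanish except at the sources. At $s_j$, let it be a power of two within a factor of two of

$$e^{-b_j}\rho^{-(t_j-s_j)}(1-\rho^2)^{-h_j}.$$

These numbers have $N^{O(1)}$ bits and do not depend on $L_1$. For large $C_2$, entries of $\Sigma^{-1}$ joining different words contribute at most $e^{-\Lambda}$ to

$$I(f)=(y^{\rm in})'\Sigma^{-1}y^{\rm out}.$$

By (11), if some outer assignment completes $f$ to a satisfying assignment, then $|I(f)|\ge e^{-\mathcal E-O(N)}$. Otherwise $|I(f)|\le e^{-\Lambda+\mathcal E+O(N)}$. For large $N$ the first bound exceeds $e^{-\Lambda/4}$ and the second is below $e^{-3\Lambda/4}$.

The log-likelihoods of the two data sets $y^{\rm in}\pm y^{\rm out}$ differ by $-2I(f)$. So two calls to the supposed algorithm, with $B=N^{O(1)}$, decide satisfiability.

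*Running time.* The two calls, the construction of the data, and the construction of the list take times

$$2^{N-\epsilon N_*+O(\zeta N)+o(N)},\qquad2^{N_*+O(\zeta N)+o(N)},\qquad2^{N-(1-\tau)N_*+o(N)}.$$

The constants in $O(\zeta N)$ do not depend on $k$. Since $r\ge2$, the ratio $N_*/N$ is a constant below one. For small $\zeta$ the total is $O(2^{(1-\delta)N})$, with $\delta>0$ independent of $k$. This contradicts SETH and proves (a).

For (b), choose $0<\tau_0<\tau$ with $(r-1)(\tau-\tau_0)<\epsilon$. Precomputation followed by $T^{r\tau_0}$ evaluations would cost

$$\big(T^{1+(r-1)\tau-\epsilon}+T^{1+(r-1)\tau_0-(\tau-\tau_0)}\big)B^{O(1)}.$$

This contradicts (a) at $\tau_0$. □

## 5 Proof of Claim 3

**Claim 3.** *Fix $n\ge2$. Consider scalar-output systems with $n$ states, $R>0$, $Q,V_1\succeq0$, and $A$ of spectral radius at most one.*

*(a) For every data set and every $1\le\ell\le T$, a deterministic precomputation of time $T\ell^{n-2}B^{O(1)}$ allows the log-likelihood and its gradient to be computed to within $2^{-B}$ in time $(T/\ell)B^{O(1)}$.*

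*(b) If $n\ge3$ and SETH holds, both lower bounds of Claim 2 hold for this class with $r=n-1$.*

*Proof.* For (a), put $a(z)=\det(I-zA)$ and $\phi(z)=C\operatorname{adj}(I-zA)$. The row vector $\phi$ has degree at most $n-1$, and

$$a(z)\sum_{t\ge1}Cx_tz^{t-1}=\phi(z)\Big(x_1+\sum_{t\ge1}w_tz^t\Big).\tag{12}$$

The function $\phi Q\phi^*$ is a nonnegative trigonometric polynomial of degree at most $n-1$ on the unit circle. By the Fejér–Riesz theorem [4] it equals $\sigma^2|b|^2$, where $b$ is real of degree at most $n-1$, $b(0)=1$, and its roots $\beta$ lie in the closed unit disc. These quantities can be approximated in time $B^{O(1)}$ by root finding in fixed degree. Either $\sigma=0$ or $2^{-O(B)}\le\sigma\le2^{O(B)}$.

Compare the coefficient sequence in (12) with that of $\sigma b(z)\sum_{t\ge0}e_tz^t$. Their covariances agree whenever either index is at least $n$. The difference is thus supported on a symmetric $n\times n$ corner $\Delta$, which we compute directly.

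By (1), the signal $Cx_t$ has the mean and covariance of an ARMA$(n,n-1)$ component with formal initial covariance $\Delta$, whose initial mean is the coefficient vector of $\phi(z)\pi_1$. The observation noise is a second component, with no roots and zero initial state. The number of non-real pairs is at most

$$\lfloor n/2\rfloor+\lfloor(n-1)/2\rfloor=n-1.$$

The full covariance satisfies $\Sigma\succeq RI\succeq2^{-B}I$. If $\sigma=0$, we may therefore replace it by a sufficiently small $2^{-O(B)}$ with negligible error. Claim 1 and the remark after it now give the log-likelihood.

For the gradient, note that $\|A^t\|\le2^{O(B)}$ for $t\le T$. The mean and covariance of the observations, and their first two derivatives, are then bounded by $2^{O(B)}$. So are the second derivatives of the log-likelihood. Build the tables for a larger precision $O(B)$ and take forward differences with a sufficiently small step $2^{-O(B)}$. Such a step keeps the spectral radius below $1+1/T$, where the same bounds hold. For $Q$ and $V_1$, use positive semidefinite directions that span the symmetric matrices.

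For (b), apply the construction of Claim 2 with $(p,q)=(n,n-1)$. Let $s_t$ be white noise filtered by $1/a$. The hard model is $s_t$ filtered by $b$, so it is an LDS with state $(s_t,\dots,s_{t-n+1})$ and $R=0$. Its stationary initial covariance has $O(B)$ bits. Its spectral density is at least $T^{-O(1)}$. Hence replacing $R=0$ by a sufficiently small $R=2^{-O(B)}$ changes each log-likelihood by less than the required accuracy. □

Taking $\ell=I^{1/(n-1)}$ in (a) shows that $I\le T^{n-1}$ evaluations cost

$$T\,I^{\,1-1/(n-1)}\,B^{O(1)}$$

in total, even when each model depends on the earlier answers. Running the Kalman filter each time takes order $TI$ steps. By (b), when $n\ge3$ and $I=T^c$ with $0<c<n-1$, SETH rules out any polynomial improvement, even if all the models are known in advance.

## 6 Pseudo-code

**Algorithm 1** Precomputation

```
Input: data set, speed-up ℓ, precision B
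d := C0 · B²
for L = 1, 2, 4, ..., ℓ do
    for each dyadic block I of length L and each L-cell c do
        for each node θ of the degree-d Chebyshev grid on c do
            if L = 1 then
                value(θ) := summary of I, from its definition
            else
                c0 := an (L/2)-cell containing θ
                S1 := Table[left half of I, c0](θ)
                S2 := Table[right half of I, c0](θ)
                value(θ) := Merge(S1, S2), by equation (2)
            end if
        end for
        Table[I, c] := interpolant of these values
    end for
end for
```

**Algorithm 2** Evaluating an LDS

```
Input: A, C, Q, R, π1, V1
compute a, b, σ, Δ and the initial mean μ (Section 5)
θ := (roots of a, roots of b, σ, √R)
c := an ℓ-cell containing θ
for j = 1 to T/ℓ do
    S_j := Table[block j, c](θ)
end for
S := merge S_1, ..., S_{T/ℓ} along a balanced tree
S_0 := summary with mean μ, covariance Δ, other entries 0
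S := Merge(S_0, S)
return −(S.c + |O| log 2π) / 2
```
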